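\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal{H}}

\begin{document}

\title[A short proof of the convergence of a perturbed algorithm]
{A short proof of the strong convergence of a perturbed algorithm for a
variational inequality problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a nonexpansive self-mapping of a closed convex subset $Q$ of a real
Hilbert space, with a nonempty set $C$ of fixed points. May and BinAli proved,
under suitable hypotheses, that the process
\[
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\left(\alpha_nf(x_n)+(I-\alpha_nF)Tx_n+e_n\right)
\]
converges strongly to the solution of the variational inequality defined by
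$F-f$ on $C$. We give a short and self-contained proof of their theorem, under
weaker conditions on $\{\beta_n\}$. By separating a point from a convex set, we
bound the critical inner product by a telescoping difference. As a result, the
proof needs no asymptotic regularity, no demiclosedness principle and no weak
compactness.
\end{abstract}
\maketitle

\section{Introduction}

In all that follows, $Q$ is a closed convex subset of a real Hilbert space
$\Hs$, $P_Q$ is the metric projection onto $Q$, and $T:Q\to Q$ is a nonexpansive
mapping whose fixed point set $C$ is nonempty. The mappings $f,F:Q\to\Hs$ are
Lipschitzian with respective coefficients $\alpha\geq0$ and $\kappa>0$, and for
some $\eta>\alpha$,
\[
\langle F(x)-F(y),x-y\rangle\geq\eta\|x-y\|^2\quad\text{for all }x,y\in Q.
\]
We leave aside the trivial case where $Q$ is a single point, so that
$\eta\leq\kappa$. Since $C$ is closed and convex and $P_C(I-t(F-f))$ is a
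contraction of $C$ for small $t>0$, exactly one point $q^{\ast}$ solves the
problem
\begin{equation}
\text{Find }q\in C\text{ such that }\langle F(q)-f(q),x-q\rangle\geq0
\text{ for all }x\in C.\tag{VIP}
\end{equation}

The approximation of $q^{\ast}$ goes back to 1967, when Halpern \cite{Hal}
studied the process $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$, which corresponds to
$f\equiv u$ and $F=I$. He showed that a general convergence theorem requires
\begin{enumerate}
\item[(C1)] $\alpha_n\to0$,
\item[(C2)] $\sum_{n=0}^{\infty}\alpha_n=\infty$.
\end{enumerate}
In 1992, Wittmann \cite{Wit} proved strong convergence when, in addition,
$\{\alpha_n\}$ has bounded variation. In 2000, Moudafi \cite{Mou} replaced $u$
by $f(x_n)$ for a contraction $f$, and in 2004 Xu \cite{Xu2} treated the
resulting process under (C1), (C2) and
\begin{enumerate}
\item[(C3)] $\alpha_{n+1}-\alpha_n=o(\alpha_n)$ or
$\sum_{n=0}^{\infty}|\alpha_{n+1}-\alpha_n|<\infty$.
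\end{enumerate}
The mapping $F$ comes from the hybrid steepest descent method of Yamada
\cite{Yam}. The two methods were combined by Marino and Xu \cite{MX} and by Tian
\cite{Tia}, and the projection $P_Q$ was added by Ceng, Ansari and Yao
\cite{CAY}.

In 2021, May and BinAli \cite{MB} brought these schemes together in the
algorithm
\begin{equation}
\left\{
\begin{array}{l}
x_0\in Q,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\left(\alpha_nf(x_n)+(I-\alpha_nF)Tx_n+e_n\right).
\end{array}
\right.\tag{HPA}
\end{equation}
Their main result \cite[Theorem 4.1]{MB} states that $x_n\to q^{\ast}$ if (C1)
and (C2) hold, $\|e_n\|$ is summable or is $o(\alpha_n)$, $\limsup\beta_n<1$,
and one of the following is true:
\begin{enumerate}
\item[(h1)] $\liminf\beta_n>0$;
\item[(h2)] (C3) holds, and $|\beta_{n+1}-\beta_n|$ is summable or is
$o(\alpha_n)$.\footnote{In \cite[Theorem 4.1]{MB} the first alternative of (C3)
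is printed as $(\alpha_{n+1}-\alpha_n)/\alpha_n\to1$. No positive sequence
tending to $0$ has this property, and the proof there uses the limit $0$. Our
theorem covers both readings.}
\end{enumerate}
Their proof first passes to an unperturbed sequence. It then establishes
asymptotic regularity, that is $x_n-Tx_n\to0$, by a lemma of Suzuki \cite{Suz1}
under (h1) and by a recursion on consecutive differences under (h2). Finally,
weak compactness and the demiclosedness principle are used to control the inner
product $\langle f(q^{\ast})-F(q^{\ast}),Tx_n-q^{\ast}\rangle$.

Parts of this route can be shortened by methods developed for related schemes.
Suzuki \cite{Suz2} and Aoyama and Kimura \cite{AK} reduce such schemes to
Halpern's, whose convergence must then be proved. For averaged iterations, the
subsequence method of Maing\'e \cite{Mai} replaces Suzuki's lemma, but it keeps
demiclosedness and does not reach the case $\beta_n=0$. Weak compactness is
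avoided by Kohlenbach \cite{Koh}, by Ferreira, Leu\c{s}tean and Pinto \cite{FLP}
and, in 2026, by Dumitru and Leu\c{s}tean \cite{DL}, whose arguments still go
through asymptotic regularity.

In this paper we replace all the steps above by one inequality (Lemma
\ref{key}): the critical inner product is at most
$\varepsilon+\varphi(x_n)-\varphi(Tx_n)$ for a suitable convex function
$\varphi$. This gives a single recursion for $\|x_n-q^{\ast}\|^2$, from which
case (h1) follows by completing a square and case (h2) by telescoping. The same
proof shows that (h1) can be relaxed to $\alpha_n=o(\beta_n)$, and that the
condition on $\beta_{n+1}-\beta_n$ in (h2) can be dropped.

Section 2 contains two classical estimates. Section 3 contains the inequality
just described and the proof of the main theorem. In Section 4, the convergence
of the implicit version of (HPA) is obtained as a by-product.

\section{Preliminaries}

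From now on we write
\[
q=q^{\ast},\qquad v=f(q)-F(q),\qquad S_tx=tf(x)+(I-tF)Tx.
\]
Thus $S_tq=q+tv$, and (VIP) says that $\langle v,x-q\rangle\leq0$ for all
$x\in C$.

Both lemmas of this section are known, and we prove them for completeness. The
first is a form of a lemma of Xu \cite{Xu1}. Given $\{\gamma_n\}$ in $[0,1]$, we
call a real sequence \emph{negligible} if it can be written as
$\gamma_nr_n+s_n$ with $r_n\to0$ and $\sum|s_n|<\infty$. The negligible
sequences form a vector space.

\begin{lemma}\label{rec}
Let $\gamma_n\in[0,1]$ with $\sum\gamma_n=\infty$, let $\{\delta_n\}$ be
negligible, and let $c\in\mathbb{R}$. If a real sequence $\{a_n\}$ satisfies
\[
a_{n+1}\leq(1-\gamma_n)a_n+\gamma_nc+\delta_n,\quad n\geq0,
\]
then $\limsup a_n\leq c$.
\end{lemma}

\begin{proof}
Write $\delta_n=\gamma_nr_n+s_n$ as above. Let $c'>c$, and let $m$ be so large
that $c+r_n\leq c'$ for $n\geq m$. By induction on $n\geq m$,
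\[
a_n-c'\leq(a_m-c')\prod_{k=m}^{n-1}(1-\gamma_k)+\sum_{k=m}^{n-1}|s_k|.
\]
The product tends to $0$ because $\sum\gamma_k=\infty$. Now let $n\to\infty$,
then $m\to\infty$, then $c'\to c$.
\end{proof}

The second is the usual contraction estimate (compare \cite{Yam} and
\cite[Lemma 3.2]{MB}). Put $\sigma=(\eta-\alpha)/2$ and
$t_0=(\eta-\alpha)/\kappa^2$, and note that $\sigma t_0<1$.

\begin{lemma}\label{con}
For $t>0$, the mapping $S_t$ is Lipschitzian with coefficient
$1-t(\eta-\alpha)+t^2\kappa^2/2$. This number is at most $1-\sigma t$ when
$t\leq t_0$.
\end{lemma}

\begin{proof}
Expanding the square gives
\[
\|(I-tF)x-(I-tF)y\|^2\leq(1-2t\eta+t^2\kappa^2)\|x-y\|^2,\quad x,y\in Q.
\]
As $\sqrt{s}\leq(1+s)/2$, the mapping $(I-tF)T$ is Lipschitzian with coefficient
$1-t\eta+t^2\kappa^2/2$. The term $tf$ adds $t\alpha$.
\end{proof}

\section{The strong convergence of the algorithm (HPA)}

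The following theorem contains \cite[Theorem 4.1]{MB}, because (h1) and (C1)
imply (a) below, while (h2) implies (b).

\begin{theorem}\label{main}
Let $\alpha_n\in\,]0,1]$, $\beta_n\in[0,1]$ and $e_n\in\Hs$ satisfy:
\begin{enumerate}
\item[(i)] $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
\item[(ii)] $\limsup\beta_n<1$, and at least one of the conditions
\begin{enumerate}
\item[(a)] $\alpha_n=o(\beta_n)$,
\item[(b)] $\alpha_{n+1}-\alpha_n=o(\alpha_n)$ or
$\sum|\alpha_{n+1}-\alpha_n|<\infty$;
\end{enumerate}
\item[(iii)] $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$.
\end{enumerate}
Then every sequence $\{x_n\}$ generated by (HPA) converges strongly to
$q^{\ast}$.
\end{theorem}

The variational inequality enters the proof only through the next lemma, which
does not involve the algorithm.

\begin{lemma}\label{key}
Let $B\subset Q$ be bounded and let $\varepsilon>0$. There is a convex function
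$\varphi:\Hs\to\mathbb{R}$, Lipschitzian on bounded sets, such that
\[
\langle v,Tx-q\rangle\leq\varepsilon+\varphi(x)-\varphi(Tx)
\quad\text{for all }x\in B.
\]
\end{lemma}

\begin{proof}
Let $W$ be the set of all $w\in\Hs$ for which some convex function $\varphi$,
Lipschitzian on bounded sets, satisfies
\[
\langle w,Tx-q\rangle\leq\varepsilon/2+\varphi(x)-\varphi(Tx)
\quad\text{for all }x\in Q.
\]
The set $W$ is convex and contains $0$. Since $T(B)$ is bounded, it is enough to
show that $v\in\overline{W}$. Suppose not. Strict separation gives $u\in\Hs$
with $0\leq\sup_{w\in W}\langle w,u\rangle<\langle v,u\rangle$, and after
multiplying $u$ by a positive number we have
\begin{equation}\label{sep}
\langle w,u\rangle<\varepsilon/2<\langle v,u\rangle\quad\text{for all }w\in W.
\end{equation}
Put $p=q+u$ and $d=p-TP_Qp$. Then $d\neq0$: otherwise $p$ would lie in $Q$,
hence in $C$, and $\langle v,p-q\rangle>0$ would contradict (VIP). For $x\in Q$
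we have $\|Tx-p+d\|=\|TP_Qx-TP_Qp\|\leq\|x-p\|$, that is,
\begin{equation}\label{sq}
\|d\|^2+2\langle d,Tx-p\rangle\leq\|x-p\|^2-\|Tx-p\|^2.
\end{equation}
Taking $x=q$ gives $2\langle d,u\rangle\geq\|d\|^2>0$. So we can choose $k>0$
such that $w=2kd$ satisfies $\langle w,u\rangle=\varepsilon/2$. By \eqref{sq},
for all $x\in Q$,
\[
\langle w,Tx-q\rangle=\varepsilon/2+2k\langle d,Tx-p\rangle
\leq\varepsilon/2+k\|x-p\|^2-k\|Tx-p\|^2.
\]
Thus $w\in W$ and $\langle w,u\rangle=\varepsilon/2$, contrary to \eqref{sep}.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{main}]
After discarding finitely many terms, we have $\alpha_n\leq t_0$ for all $n$,
$\sup\beta_n<1$ and, in case (a), $\beta_n>0$ for all $n$. Set
\[
\gamma_n=\sigma(1-\beta_n)\alpha_n,\qquad\delta_n=\alpha_n^2+\|e_n\|.
\]
Then $\gamma_n\in[0,1]$ and $\alpha_n=O(\gamma_n)$. Hence $\sum\gamma_n=\infty$,
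every sequence that is $o(\alpha_n)$ is negligible, and so is $\{\delta_n\}$.

Let $y_n=S_{\alpha_n}x_n+e_n$ and $z_n=P_Qy_n$, so that
$x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$. Lemma \ref{con}, applied to $x_n$ and $q$,
gives
\begin{equation}\label{one}
\|y_n-q-(\alpha_nv+e_n)\|\leq(1-\sigma\alpha_n)\|x_n-q\|.
\end{equation}
Since $\|z_n-q\|\leq\|y_n-q\|$, it follows that
\[
\|x_{n+1}-q\|\leq(1-\gamma_n)\|x_n-q\|+\gamma_n\|v\|/\sigma+\delta_n.
\]
By Lemma \ref{rec}, $\{x_n\}$ is bounded. Therefore all the points $x_n$,
$Tx_n$, $y_n$, $z_n$ lie in one ball and, as $Tx_n\in Q$,
\begin{equation}\label{near}
\|z_n-Tx_n\|\leq\|y_n-Tx_n\|=\|\alpha_n(f(x_n)-F(Tx_n))+e_n\|
=O(\alpha_n+\|e_n\|).
\end{equation}

Fix $\varepsilon>0$. Let $\varphi$ be given by Lemma \ref{key} for
$B=\{x_n:n\geq0\}$, and let $L$ be its Lipschitz coefficient on that ball. The
constants in $O(\cdot)$ below may depend on $\varepsilon$, but not on $n$. Put
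$a_n=\|x_n-q\|^2$. From \eqref{one} and the inequality
$\|\xi\|^2\leq\|\xi-\zeta\|^2+2\langle\zeta,\xi\rangle$ with $\xi=y_n-q$ and
$\zeta=\alpha_nv+e_n$, we get
\begin{align}
\|z_n-q\|^2
&\leq(1-\sigma\alpha_n)a_n+2\langle\alpha_nv+e_n,y_n-q\rangle\notag\\
&\leq(1-\sigma\alpha_n)a_n+2\alpha_n\langle v,Tx_n-q\rangle+O(\delta_n)\notag\\
&\leq(1-\sigma\alpha_n)a_n
+2\alpha_n\bigl(\varepsilon+\varphi(x_n)-\varphi(z_n)\bigr)+O(\delta_n).
\label{step}
\end{align}
Here \eqref{near} was used to replace $y_n$ by $Tx_n$, and then $\varphi(Tx_n)$
by $\varphi(z_n)$. Next,
\begin{align*}
a_{n+1}&=\beta_na_n+(1-\beta_n)\|z_n-q\|^2-\beta_n(1-\beta_n)\|z_n-x_n\|^2\\
&\leq\beta_na_n+(1-\beta_n)\|z_n-q\|^2-\beta_n\|x_{n+1}-x_n\|^2,
\end{align*}
and $(1-\beta_n)(\varphi(x_n)-\varphi(z_n))\leq\varphi(x_n)-\varphi(x_{n+1})$ by
convexity. Inserting \eqref{step} and writing $c=2\varepsilon/\sigma$, we obtain
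\begin{equation}\label{master}
\begin{split}
a_{n+1}\leq{}&(1-\gamma_n)a_n+\gamma_nc+O(\delta_n)\\
&+2\alpha_n\bigl(\varphi(x_n)-\varphi(x_{n+1})\bigr)-\beta_n\|x_{n+1}-x_n\|^2.
\end{split}
\end{equation}

In case (a), the second line of \eqref{master} is at most
\[
\max_{s\geq0}\,(2L\alpha_ns-\beta_ns^2)=L^2\alpha_n^2/\beta_n=o(\alpha_n),
\]
so Lemma \ref{rec} gives $\limsup a_n\leq c$.

In case (b), put $b_n=a_n+2\alpha_n\varphi(x_n)$. Since $\{\varphi(x_n)\}$ is
bounded and $\gamma_n\alpha_n=O(\delta_n)$, \eqref{master} yields
\[
b_{n+1}\leq(1-\gamma_n)b_n+\gamma_nc+O(\delta_n+|\alpha_{n+1}-\alpha_n|),
\]
so Lemma \ref{rec} gives $\limsup a_n=\limsup b_n\leq c$.

As $\varepsilon$ is arbitrary, $a_n\to0$ in both cases.
\end{proof}

\begin{remark}
We have not met Lemma \ref{key} in the literature on these algorithms, but it
has classical antecedents. For linear $T$ on $\Hs$, it follows from the identity
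$\ker(I-T)^{\perp}=\overline{\operatorname{ran}}(I-T)$, on which Riesz based his
proof of the mean ergodic theorem (see \cite{RN}); that proof is our model.
Inequality \eqref{sq} is the one summed along orbits in the usual proofs of
Baillon's nonlinear ergodic theorem \cite{Bai}, and $\varphi$ is an approximate
sub-action in the language of ergodic optimization. The passage from $a_n$ to
$b_n$ is analogous to the use of the Poisson equation in stochastic
approximation \cite{BMP}. Keeping the negative square produced by averaging is
also a standard device; see \cite{Mai}.
\end{remark}

\section{The convergence of the implicit algorithm}

For the implicit algorithm the two values of $\varphi$ in \eqref{step} cancel,
and we recover \cite[Theorem 3.1]{MB}.

\begin{theorem}
Let $e:\,]0,2t_0[\,\to\Hs$ satisfy $\|e(t)\|=o(t)$ as $t\to0^+$. For each
$t\in\,]0,2t_0[$, the equation $x=P_Q(S_tx+e(t))$ has exactly one solution
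$x(t)\in Q$, and $x(t)\to q^{\ast}$ strongly as $t\to0^+$.
\end{theorem}

\begin{proof}
The coefficient in Lemma \ref{con} is less than $1$ for $0<t<2t_0$, so the first
assertion follows from Banach's fixed point theorem. Take any sequence
$\alpha_n\to0$ in $]0,t_0]$, put $x_n=x(\alpha_n)$ and $e_n=e(\alpha_n)$, and
define $y_n$ and $z_n$ as in Section 3. Then $z_n=x_n$, and \eqref{one} gives
$\sigma\|x_n-q\|\leq\|v\|+\|e_n\|/\alpha_n$. Thus $\{x_n\}$ and $\{e_n\}$ are
bounded, which is all that the derivation of \eqref{near} and \eqref{step}
requires. For each $\varepsilon>0$, \eqref{step} now becomes
\[
\sigma\|x_n-q\|^2\leq2\varepsilon+O(\alpha_n+\|e_n\|/\alpha_n).
\]
Hence $x_n\to q$.
\end{proof}

\end{document}
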